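\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,a4}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Op}{\mathcal{F}}
\newcommand{\Ophat}{\widehat{\Op}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\phihat}{\widehat{\varphi}}
\newcommand{\phidag}{\varphi^{\dagger}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\Clip}{\mathrm{Clip}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\allowdisplaybreaks
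\title{A computational threshold for nonlinear instrumental variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Nonparametric instrumental quantile regression and regression with a fully independent instrument lead to nonlinear ill-posed integral equations. We determine when the convergence rates of global minimum distance estimators can be reached in polynomial time. Let $s$ be the smoothness of the regression function, $a$ the degree of ill-posedness, and $r$ the smoothness of the density in the response, and suppose that $a/s$ is not an integer. For quantile regression, a sequence of convex programs attains the minimax rate without an initial guess if $a<\min(r,2)s$. If $a>\min(r,2)s$, the minimax rate is still polynomial, but no polynomial time estimator attains any polynomial rate unless $\mathrm{NP}=\mathrm{RP}$. For smooth densities the barrier therefore lies at the source exponent $1/4$, while the theory of the Gau{\ss}-Newton method ends at $1/2$. Under full independence this barrier disappears: the same rate is attained in polynomial time whenever $a<rs$.

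\vskip .2in
\noindent {\sl MSC: AMS 2020 subject classification.} primary 62G08, secondary 62G20, 65J20, 68Q17\\
\noindent {\sl Keywords and phrases:} Instrumental variables, quantile regression, nonlinear inverse problems, convex relaxation, computational lower bounds

\section{Introduction}

When a regressor is dependent on the error term, instrumental variables (IV) are the standard tool for recovering the regression function. In two of the main nonparametric IV models, quantile regression and regression with a fully independent instrument, this function solves a nonlinear ill-posed equation
\begin{equation}\label{eq:opeq}
\Op(\varphi)=0
\end{equation}
whose operator has to be estimated from the data.

Two kinds of estimators have been studied. \cite{HL07} and \cite{CP12} prove rates for the global minimizer of a nonconvex criterion. \cite{DFHJM14} and \cite{Dunker15} use the iteratively regularized Gau{\ss}-Newton method of \cite{Baku92}, which solves one convex problem per step. Their analysis needs a good initial guess, together with either a tangential cone condition or a source condition with exponent $\mu>1/2$. \citet[Section 4.3]{Dunker15} objects that a global minimizer is not available in practice, and he expects the rate to change once the minimization algorithm is taken into account. This raises the question which rates can be obtained by \emph{any} efficient algorithm.

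We answer this question under link and curvature conditions of the type used by \cite{CP12}. Let $s$ be the H\"older smoothness of the regression function, $a$ the degree of ill-posedness, and $r$ the smoothness of the joint density in the response. The global minimizer has a mean integrated squared error (MISE) of order $n^{-2s/(2s+2a+1)}$. For $a/s$ not an integer, the new results are as follows.
\begin{enumerate}
\item In the quantile model this rate, which is minimax, is attained in polynomial time if $a<\min(r,2)s$.
\item In the quantile model with $a>\min(r,2)s$, no polynomial time estimator attains any polynomial rate unless $\mathrm{NP}=\mathrm{RP}$. Under a stronger complexity assumption the best polynomial time rate is logarithmic.
\item With a fully independent instrument the rate is attained in polynomial time if $a<rs$. For sufficiently smooth densities this allows arbitrarily large $a$.
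\end{enumerate}
The source exponent corresponds to $\mu=s/(2a)$. So $\mu=1/2$ is not a computational barrier for smooth densities. The barrier is at $\mu=1/4$ for quantile regression, and full independence removes it.

The estimator replaces the unknown function by a signed mixture of a few vertical shifts of the current estimate. The moment equations are linear in the mixture weights. Such a relaxation adds unknowns and could create false solutions. The main observation is that ill-posedness prevents this. A rapidly oscillating function imitates a mixture and is almost invisible to the derivative of $\Op$. Stability of \eqref{eq:opeq} therefore implies stability of the relaxed equation. This works up to second order in the quantile model. Under full independence it works to higher orders, because that restriction is invariant under shifts of the error.

The link between oscillations and mixtures is the idea behind the generalized curves of \cite{Young69}. \cite{Loh19} linearizes the independence restriction in a space with one more variable in order to study identification. On the computational side, \cite{Zhu18} proves that minimizing the GMM criterion of the linear IV quantile model is NP-hard. That result concerns one optimization problem and does not exclude other estimators; in fixed dimension he obtains efficient ones by Newton steps from a rough start. \cite{Wang26} asks for polynomial time estimators with polynomial rates in nonlinear inverse problems and constructs them for two elliptic equations by convex relaxation. Our lower bound applies to all polynomial time estimators. It rests on the stable satisfiability problem formulated by \cite{FKS19} and proved to be hard by \cite{Paradise21}.

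Section \ref{sec:models} introduces the two models and Section \ref{sec:estimation} the estimator. Section \ref{sec:rates} states the assumptions and results and compares them with earlier work. The proofs are collected in the Appendix.

\section{Nonparametric instrumental variable models}\label{sec:models}

We observe $n$ independent copies of $(Y,X,Z)$ with joint density $f$. Marginal densities are indicated by subscripts. The regressor $X$ and the instrument $Z$ take values in $\T=[0,1)$, and $Z$ is uniformly distributed. The latter can be arranged whenever the law of the instrument is known and continuous. Functions on $\T$ are regarded as periodic. In both models the true function $\phidag$ solves \eqref{eq:opeq} for an operator from $L^2(\T)$ to a Hilbert space $\Y$ of the form
\[
\Op(\varphi)=\int_\T k(\varphi(x),x)\,dx,\qquad
\Op'[\varphi]v=\int_\T \partial_yk(\varphi(x),x)\,v(x)\,dx,
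\]
with a kernel $k:\R\times\T\to\Y$. We write $T:=\Op'[\phidag]$, and $\|\cdot\|$ denotes the norm of $L^2(\T)$ or of $\Y$.

\subsection{Regression with full independence}

The first model is
\[
Y=\phidag(X)+U\qquad\text{with $U$ independent of $Z$ and }\Ex[U]=0 .
\]
It was proposed by \cite{DFHJM14} and studied further by \cite{Dunker15}, \cite{CFF19} and \cite{Loh19}. We take $\Y=L^2(I\times\T)\times\R$, with a bounded interval $I$ specified in Section \ref{sec:ass}, and
\[
k(y,x):=\left((u,z)\mapsto\int_{-\infty}^{u+y}\big[f(\tilde y,x,z)-f_{YX}(\tilde y,x)\big]d\tilde y,\ \ \int(y-\tilde y)f_{YX}(\tilde y,x)\,d\tilde y\right).
\]
The first component of $\Op(\varphi)$ is $\Prob(Y-\varphi(X)\le u\,|\,Z=z)-\Prob(Y-\varphi(X)\le u)$. The second is $\Ex[\varphi(X)-Y]$.

\subsection{Quantile regression}

For a fixed $q\in(0,1)$ the second model is
\[
Y=\phidag(X)+U\qquad\text{with }\Prob(U\le0\,|\,Z)=q .
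\]
It was analyzed by \cite{HL07}, \cite{CIN07} and \cite{CP12}, and it covers non-separable models that are monotone in a scalar error. For local identification see \cite{CCLN14}. Here $\Y=L^2(\T)$ and
\[
k(y,x):=\left(z\mapsto\int_{-\infty}^yf(\tilde y,x,z)\,d\tilde y-qf_{XZ}(x,z)\right),
\]
so that $\Op(\varphi)(z)=\Prob(Y\le\varphi(X)\,|\,Z=z)-q$.

\section{Estimation}\label{sec:estimation}

\subsection{Function spaces and empirical moments}

Fix $s>1$, $a>1$ and $r\ge1$. We take these numbers and $q$ to be rational, so that they can be given to an algorithm. Let $(\psi_{ji})$ be a periodized Meyer wavelet basis, with the constant function included in level $j=0$. Let $\Delta_j$ be the orthogonal projection onto level $j$. We use the norms
\[
\|v\|_{C^s}:=\sup_{j,i}2^{j(s+1/2)}|\langle v,\psi_{ji}\rangle|,\qquad
\|v\|_{H^t}^2:=\sum_{j\ge0}2^{2jt}\|\Delta_jv\|^2\quad(t\in\R).
\]
They are equivalent to the usual H\"older-Zygmund and Sobolev norms, see \citet[Chapter 4]{GN16}. Let $B_R:=\{v:\|v\|_{C^s}\le R\}$. The functions in $B_2$ are uniformly Lipschitz, and they are bounded in absolute value by an integer $c_\infty$.

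Let $e_1=1,e_2,e_3,\ldots$ be the real trigonometric basis, ordered by frequency. The projection $\Pi_J:\Y\to\Y$ keeps the components $e_1,\ldots,e_J$ in the variable $z$. In the independence model it leaves the scalar component unchanged. Define $g_J(t,z)\in\Y$ by
\begin{align*}
g_J(t,z)&:=\Big((u,z')\mapsto\ind\{u+t\ge0\}\textstyle\sum_{l=2}^Je_l(z)e_l(z'),\ \ t\Big)&&\text{(independence)},\\
g_J(t,z)&:=\big(\ind\{t\ge0\}-q\big)\textstyle\sum_{l=1}^Je_l(z)e_l&&\text{(quantile)}.
\end{align*}
In both models, for bounded $v$ and $\varphi$,
\begin{equation}\label{eq:unbiased}
\Ex\big[v(X)\,g_J(\varphi(X)-Y,Z)\big]=\Pi_J\int v(x)\,k(\varphi(x),x)\,dx .
\end{equation}
We write $\widehat\Ex$ for the average over the block of observations in use, and set
\[
J:=\big\lceil n^{1/(2s+2a+1)}\big\rceil,\qquad\Ophat(\varphi):=\widehat\Ex\big[g_J(\varphi(X)-Y,Z)\big].
\]
The \emph{minimum distance estimator} $\widetilde\varphi$ minimizes $\|\Ophat(\varphi)\|$ over $B_1$ up to an error $1/n$, using the whole sample.

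\subsection{The estimator}

Let $K:=\lceil a/s\rceil$. Suppose we have a current estimate $\varphi$ and a step size $b>0$. For weight functions $W=(W_1,\ldots,W_K)$ put $W_0:=1-\sum_{i\ge1}W_i$ and
\begin{align*}
M_{\varphi,b}(W)&:=\sum_{i=0}^K\int W_i(x)\,k(\varphi(x)+ib,x)\,dx,\\
\widehat M_{\varphi,b}(W)&:=\sum_{i=0}^K\widehat\Ex\big[W_i(X)\,g_J(\varphi(X)+ib-Y,Z)\big].
\end{align*}
These are the moments of a ``function'' that takes the value $\varphi(x)+ib$ with the possibly negative weight $W_i(x)$. Both maps are affine in $W$.

Let $\calW_b$ be the set of continuous, piecewise linear $W$ with knots in $n^{-1}\Z$ such that
\[
\|W\|_b^2:=\sum_{i=1}^K\big(\|W_i\|^2+b^2\|W_i'\|^2\big)\le\Gamma^2,
\]
where $\Gamma$ is a constant. In the quantile model with $K=2$ we also require the mixture to have a nonnegative variance at every point:
\begin{equation}\label{eq:variance}
W_1+4W_2\ge(W_1+2W_2)^2 .
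\end{equation}
This constraint is convex, so it suffices to impose it at the knots.

The starting value comes from a coarse search. Let $\mathcal N$ be the set of functions in $B_1$ whose wavelet coefficients are multiples of $1/\lceil\log n\rceil$ and vanish for $2^j>\sqrt{\log n}$. It has $\Or(n)$ elements. Let $\phihat_0$ minimize $\|\Ophat\|$ over $\mathcal N$, using half of the sample. With a second constant $\Gamma'\ge1$ set
\[
b_j:=2^{-j}(\log n)^{-\frac{s}{4(s+a)}},\qquad j_*:=\min\{j\ge0:b_j\le\Gamma'J^{-s}\}.
\]
From the other half of the sample form disjoint blocks of sizes $n_j:=\lfloor2^{j-j_*-1}n\rfloor$ for $0\le j<j_*$. Then iterate
\begin{equation}\label{eq:iteration}
\begin{split}
&\text{for }j=0\text{ to }j_*-1\\
&\quad\widehat W:=\argmin_{W\in\calW_{b_j}}\big\|\widehat M_{\phihat_j,b_j}(W)\big\|\qquad\text{(using block $j$)}\\
&\quad\phihat_{j+1}:=\Clip\Big(\phihat_j+b_j\textstyle\sum_{i=1}^Ki\,\widehat W_i\Big)\\
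&\text{end}.
\end{split}
\end{equation}
All minima are computed up to an error $1/n$. The map $\Clip$ deletes the wavelet levels with $2^j>n$ and truncates each remaining coefficient to the interval allowed in $B_1$. The estimator is $\phihat:=\phihat_{j_*}$.

For $K=1$ the scheme is a regularized Gau{\ss}-Newton method with a difference quotient in place of the derivative. For larger $K$ it uses $K$ derivatives of the kernel, and each step remains a convex least squares problem.

\section{Convergence Rates}\label{sec:rates}

We first state the assumptions and the rate of the minimum distance estimator. Then we give the upper and lower bounds for polynomial time estimators, and finally we compare them with the Gau{\ss}-Newton theory.

\subsection{Assumptions}\label{sec:ass}

The assumptions involve one constant $L\ge1$. In the independence model we take $I=[-L-c_\infty,L+c_\infty]$.

\subsubsection{Smoothness conditions}

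The H\"older norm of order $r$ of a function on $\R$ bounds its derivatives of order less than $r$, and also the H\"older constant of the highest of these, with exponent $r-\lceil r\rceil+1$. Thus $r=1$ means bounded and Lipschitz.

\begin{assumption}\label{ass:smooth}
$\phidag\in B_1$ and $\Op(\phidag)=0$. For all $(x,z)$ the function $f(\cdot,x,z)$ vanishes outside $[-L,L]$, and its H\"older norm of order $r$ is at most $L$.
\end{assumption}

\begin{assumption}\label{ass:sieve}
For all $\varphi\in B_2$, $v\in L^2(\T)$ and $J\ge1$,
\[
\|(\mathrm{Id}-\Pi_J)\Op(\varphi)\|\le LJ^{-s-a},\qquad\|(\mathrm{Id}-\Pi_J)\Op'[\varphi]v\|\le LJ^{-a}\|v\| .
\]
\end{assumption}

Assumption \ref{ass:sieve} asks for smoothness in the instrument. It controls the bias from using only $J$ basis functions.

\subsubsection{Ill-posedness and curvature}

\begin{assumption}\label{ass:link}
For all $v\in L^2(\T)$ and $\varphi\in B_2$,
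\begin{align}
\|Tv\|&\le L\|v\|_{H^{-a}},\label{eq:link}\\
\|\varphi-\phidag\|_{H^{-a}}&\le L\|\Op(\varphi)\|.\label{eq:curv}
\end{align}
\end{assumption}

Differentiating \eqref{eq:curv} at $\phidag$ gives $\|v\|_{H^{-a}}\le L\|Tv\|$. So $T$ satisfies the two-sided link condition of \cite{CR11} with degree $a$. Given this link condition, \eqref{eq:curv} is the local curvature condition of \cite{CP12}, extended to the whole ball. It implies that $\phidag$ is globally identified in $B_2$.

We denote by $\calP_{ind}$ and $\calP_q$ the classes of densities that satisfy Assumptions \ref{ass:smooth}--\ref{ass:link} in the two models. The risk of an estimator $\bar\varphi$ over such a class is
\[
\mathrm{MISE}(\bar\varphi,\calP):=\sup_{f\in\calP}\Ex\big[\|\bar\varphi-\phidag\|^2\big].
\]

\subsection{Convergence rates without computational constraints}

The following benchmark is of the same type as the results of \cite{CR11} and \cite{CP12}. We prove it for our classes so that the later comparisons refer to the same assumptions.

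\begin{theorem}\label{theo:minimax}
For $\calP=\calP_{ind}$ and $\calP=\calP_q$,
\[
\mathrm{MISE}(\widetilde\varphi,\calP)=\Or\big(n^{-\frac{2s}{2s+2a+1}}\big).
\]
If $L$ is sufficiently large, this is the minimax rate over $\calP_q$.
\end{theorem}

Here and below, ``sufficiently large'' means $L\ge L_0(s,a,r,q)$.

\subsection{Convergence rates in polynomial time}

\begin{definition}
A \emph{polynomial time estimator} is a randomized Turing machine that receives $n$ and has access to the binary digits of the observations. It stops after $n^{\Or(1)}$ steps and returns the list of rational coefficients of a trigonometric polynomial.
\end{definition}

For $1\le j<r+1$ define the linear operators
\[
Q_jv:=\frac1{j!}\int\partial_y^jk(\phidag(x),x)\,v(x)\,dx .
\]
Then $Q_1=T$, and the Taylor expansion of $\Op(\phidag+h)$ is $Q_1h+Q_2h^2+\cdots$. The next result shows that \eqref{eq:curv} remains true, with the same constant, when the powers of $h$ are replaced by unrelated functions.

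\begin{proposition}\label{prop:lift}
Let Assumptions \ref{ass:smooth} and \ref{ass:link} hold, and let $K$ be any integer with $1\le K<1+\min(r,a/s)$. In the independence model,
\begin{equation}\label{eq:lift}
\|v_1\|_{H^{-a}}\le L\,\big\|Q_1v_1+\cdots+Q_Kv_K\big\|\qquad\text{for all }v_1,\ldots,v_K\in L^2(\T).
\end{equation}
In the quantile model the same inequality holds if $K=1$, or if $K=2$ and $v_2\ge0$.
\end{proposition}

Because of this inequality, the iteration \eqref{eq:iteration} needs no assumptions beyond those of the benchmark.

\begin{theorem}\label{theo:upper}
Suppose that $a/s$ is not an integer, and that either
\[
\calP=\calP_q\ \text{ and }\ a<\min(r,2)\,s,\qquad\text{or}\qquad\calP=\calP_{ind}\ \text{ and }\ a<rs .
\]
Then there are constants $\Gamma,\Gamma'$, depending only on $s,a,r,L$, such that $\phihat$ can be implemented as a polynomial time estimator and
\[
\mathrm{MISE}(\phihat,\calP)=\Or\big(n^{-\frac{2s}{2s+2a+1}}\big).
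\]
\end{theorem}

\subsection{A computational lower bound}

For quantile regression the bound on $a$ in Theorem \ref{theo:upper} cannot be raised, whatever algorithm is used.

\begin{theorem}\label{theo:hard}
Let $a>\min(r,2)\,s$ and let $L$ be sufficiently large.
\begin{enumerate}
\item If a polynomial time estimator $\bar\varphi$ satisfies $\mathrm{MISE}(\bar\varphi,\calP_q)=\Or(n^{-\kappa})$ for some $\kappa>0$, then $\mathrm{NP}=\mathrm{RP}$.
\item Suppose there is an $\eta>0$ such that no randomized algorithm decides satisfiability of formulas of length $l$ in time $\exp(\Or(l^\eta))$. Then there is a $\kappa<\infty$ such that no polynomial time estimator satisfies $\mathrm{MISE}(\bar\varphi,\calP_q)=\Or((\log n)^{-\kappa})$.
\end{enumerate}
\end{theorem}

The equality $\mathrm{NP}=\mathrm{RP}$ would give a randomized polynomial time algorithm for every problem in NP. The assumption in the second part follows from the randomized exponential time hypothesis. By Lemma \ref{lem:start}, the starting value $\phihat_0$ has MISE of order $(\log n)^{-s/(s+a)}$ for all parameter values. Under that assumption, the best polynomial time rate above the threshold is therefore logarithmic.

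\begin{corollary}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $L$ be sufficiently large and $a/s\notin\{1,\min(r,2)\}$. Then the following are equivalent:
\begin{enumerate}
\item $a<\min(r,2)\,s$;
\item a polynomial time estimator attains the minimax rate over $\calP_q$;
\item a polynomial time estimator attains some polynomial rate over $\calP_q$.
\end{enumerate}
\end{corollary}

The threshold has a simple explanation. The lower bound stores bits in oscillations of frequency $N$ and height about $N^{-s}$. By \eqref{eq:curv}, wrong bits must produce a residual of order $N^{-s-a}$. Two cubic equations force the heights to encode bits. With bounded coefficients they produce residuals of order $N^{-3s}$, which is enough when $a>2s$. For $r<2$ the available size is $N^{-(r+1)s}$. Since polynomials are smooth, smoothness of the density beyond $r=2$ does not move the threshold.

\subsection{Comparison to the Gau{\ss}-Newton method}\label{sec:comparison}

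Under the link condition, the range of $(T^*T)^\mu$ is $H^{2a\mu}$ for $0<\mu\le1/2$. The source condition $\mu>1/2$ of \cite{Dunker15} thus requires the initial error to lie in $H^a$. For $a>s$ this does not follow from $\phidag\in B_1$. \cite{DFHJM14} treat smaller exponents with a tangential cone condition. Its population version at $\phidag$ reads
\begin{equation}\label{eq:tcc}
\|\Op(\varphi)-T(\varphi-\phidag)\|\le\eta\|\Op(\varphi)\|\qquad\text{for some }\eta<1 .
\end{equation}
We show at the end of Section \ref{app:lift} that, for $a>s$ and $r>1$, this fails in every $C^s$ neighborhood of $\phidag$ unless $Q_2=0$. It fails for every density in $\calP_{ind}$. Theorem \ref{theo:upper} needs neither condition, and it needs no initial guess. On the other hand, it uses Assumptions \ref{ass:sieve} and \ref{ass:link}, which \cite{Dunker15} does not impose.

Some questions remain open. Theorem \ref{theo:upper} excludes integer values of $a/s$, and neither theorem covers the boundary $a=\min(r,2)s$. The tuning of $\phihat$ uses $s$, $a$, $r$ and $L$. We prove no lower bound for the independence model, so there Theorem \ref{theo:upper} only matches the bound for the global minimizer. Finally, Theorem \ref{theo:hard} is a worst case statement. The $y$-derivatives of the hard densities oscillate in $x$, and classes with additional smoothness in $x$ may be easier.

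\appendix
\section{Appendix}

The symbol $\lesssim$ denotes an inequality up to a constant, and $\asymp$ denotes two such inequalities. Unless stated otherwise, constants depend only on $s,a,r,q,L$. We set $\vartheta:=s/(s+a)$.

\subsection{Interpolation and Taylor expansion}

\begin{lemma}\label{lem:interp}
Let $p\ge1$ with $a>(p-1)s$. Suppose $\|h\|_{C^s}\lesssim1$ and $\|h\|_{H^{-a}}\le\varepsilon$. Then for every $N>0$
\begin{equation}\label{eq:split}
\Big\|\sum_{2^j\le N}\Delta_jh\Big\|_{L^{2p}}^p\lesssim\varepsilon N^{a-(p-1)s},\qquad
\Big\|\sum_{2^j>N}\Delta_jh\Big\|_{L^\infty}\lesssim N^{-s}.
\end{equation}
In particular, $\|h\|_{L^{2p}}\lesssim\varepsilon^\vartheta$. The constants may depend on $p$.
\end{lemma}

\begin{proof}
We have $\|\Delta_jh\|_{L^\infty}\lesssim2^{-js}$ and $\|\Delta_jh\|\le2^{ja}\varepsilon$. Hence
\[
\|\Delta_jh\|_{L^{2p}}^p\le\|\Delta_jh\|\,\|\Delta_jh\|_{L^\infty}^{p-1}\lesssim\varepsilon2^{j(a-(p-1)s)}.
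\]
The triangle inequality and summation of geometric series give \eqref{eq:split}. For the last claim take $N=\varepsilon^{-1/(s+a)}$.
\end{proof}

By Assumption \ref{ass:smooth}, the $\Y$-valued function $\partial_yk(\cdot,x)$ has bounded H\"older norm of order $r$, uniformly in $x$. In particular, $\Op$ is Lipschitz on $L^2(\T)$, and the $Q_j$ are Hilbert-Schmidt operators. Let $1\le K<r+1$ be an integer and
\begin{equation}\label{eq:p}
p:=1+\min(K,r),\qquad\text{so that }K<p\le K+1 .
\end{equation}
Let $R(t,x)$ be the difference between $k(\phidag(x)+t,x)$ and its Taylor polynomial of degree $K$ in $t$. Then
\begin{equation}\label{eq:remainder}
\|\partial_tR(t,x)\|\lesssim|t|^{p-1},\qquad\|R(t,x)\|\lesssim|t|^p .
\end{equation}
Since $\Op(\phidag)=0$, it follows that
\begin{equation}\label{eq:taylor}
\Big\|\Op(\phidag+\rho)-\sum_{j=1}^KQ_j\rho^j\Big\|\lesssim\int|\rho|^p .
\end{equation}

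\subsection{Stability of the relaxed equation}\label{app:lift}

We need one fact on oscillating functions. Let $O(x,t)$ range over a bounded subset of $C^\infty(\T^2)$ with $\int O(x,t)\,dt=0$ for all $x$. Then, for integers $N\ge1$,
\begin{equation}\label{eq:osc}
\|x\mapsto O(x,Nx)\|_{H^{-a}}\lesssim N^{-a}.
\end{equation}
To see this, write $O=\sum_{l\ne0}O_l(x)e^{2\pi\mathrm{i}lt}$. The $O_l$ are uniformly smooth, so multiplication by $O_l$ is bounded on $H^{-a}$ uniformly in $l$. The $H^{-a}$ norm of $e^{2\pi\mathrm{i}lNx}$ is of order $|lN|^{-a}$, which is summable in $l$.

\begin{proof}[Proof of Proposition \ref{prop:lift}]
Both sides of \eqref{eq:lift} are continuous in $v_1,\ldots,v_K\in L^2$. So we may assume that the $v_j$ are infinitely differentiable, and in the quantile model that $v_2>0$. Constants in this proof may depend on the $v_j$. We will construct functions $\rho$, along a sequence $\lambda\to0$, such that $\|\rho\|_{C^s}\to0$ and
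\begin{equation}\label{eq:goal}
\|\rho-\lambda^Kv_1\|_{H^{-a}}=o(\lambda^K),\qquad
\Op(\phidag+\rho)=\lambda^K\sum_{j=1}^KQ_jv_j+o(\lambda^K).
\end{equation}
Then $\phidag+\rho\in B_2$ eventually. Inserting this function into \eqref{eq:curv} and dividing by $\lambda^K$ gives \eqref{eq:lift} in the limit.

For $K=1$ take $\rho=\lambda v_1$. For $K\ge2$ choose $\sigma$ with $s<\sigma<a/(K-1)$, and put $\lambda=N^{-\sigma}$ for integers $N\to\infty$. Then
\begin{equation}\label{eq:scales}
\lambda N^s\to0,\qquad\lambda N^{-a}=o(\lambda^K).
\end{equation}
In both cases below, $\rho(x)=\lambda H(x,Nx)$ with $H$ in a bounded subset of $C^\infty(\T^2)$. This gives $\|\rho\|_{C^s}\lesssim\lambda N^s\to0$. It also shows that the error in \eqref{eq:taylor} is $\Or(\lambda^p)=o(\lambda^K)$.

\paragraph{Quantile model, $K=2$.} Take
\begin{equation}\label{eq:rho2}
\rho(x)=\lambda^2v_1(x)+\lambda\sqrt{2v_2(x)}\,\cos(2\pi Nx).
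\end{equation}
The first part of \eqref{eq:goal} follows from \eqref{eq:osc} and \eqref{eq:scales}. Together with \eqref{eq:link} it gives $Q_1\rho=\lambda^2Q_1v_1+o(\lambda^2)$. Moreover,
\[
\rho^2=\lambda^2v_2+\lambda^2v_2\cos(4\pi Nx)+\Or(\lambda^3)
\]
uniformly in $x$. The functions $v_2\cos(4\pi Nx)$ tend weakly to zero and $Q_2$ is compact. Hence $Q_2\rho^2=\lambda^2Q_2v_2+o(\lambda^2)$, which proves \eqref{eq:goal}.

\paragraph{Independence model.} Let $c(t)=\cos(2\pi t)$ and $m_j=\int c^j$. The functions $jc^{j-1}$, $1\le j\le K$, are linearly independent. So there are trigonometric polynomials $d_1,\ldots,d_K$ with $\int jc^{j-1}d_i=\ind\{i=j\}$. The map
\[
\R^K\ni\alpha\mapsto\Big(\int\big(c+\textstyle\sum_i\alpha_id_i\big)^j-m_j\Big)_{j=1}^K
\]
sends $0$ to $0$ and has the identity as its Jacobian there. Let $\alpha(\cdot)$ be its smooth local inverse. Since \eqref{eq:lift} is homogeneous, we may assume that the $v_j$ are small in the supremum norm. Put
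\[
H(x,t):=c(t)+\sum_{i=1}^K\alpha_i\big(\lambda^{K-1}v_1(x),\lambda^{K-2}v_2(x),\ldots,v_K(x)\big)\,d_i(t)
\]
and $\rho(x):=\lambda H(x,Nx)$. By construction, $\int H(x,t)^jdt=m_j+\lambda^{K-j}v_j(x)$. With \eqref{eq:osc} this gives, for $1\le j\le K$,
\begin{equation}\label{eq:powers}
\rho^j=\lambda^jm_j+\lambda^Kv_j+\lambda^j\xi_j,\qquad\|\xi_j\|_{L^\infty}\lesssim1,\quad\|\xi_j\|_{H^{-a}}\lesssim N^{-a}.
\end{equation}
As $m_1=0$, the first part of \eqref{eq:goal} follows.

The constants $\lambda^jm_j$ do not contribute to the expansion. Indeed, $\Op(\phidag+t)=(0,t)$ for all constants $t$, so $Q_j1=0$ for $j\ge2$.

It remains to show that $\lambda^j\|Q_j\xi_j\|=o(\lambda^K)$. For $j=1$ this follows from \eqref{eq:link} and \eqref{eq:scales}. For $j\ge2$ let
\[
G(u,z):=\int\big[f(u+\phidag(x),x,z)-f_{YX}(u+\phidag(x),x)\big]\xi_j(x)\,dx .
\]
This is the first component of $T\xi_j$, and it vanishes for $u\notin I$. By \eqref{eq:link}, $\|G\|_{L^2(\R\times\T)}\lesssim N^{-a}$. Furthermore $Q_j\xi_j=(\partial_u^{j-1}G/j!,\,0)$, and $G(\cdot,z)$ has bounded H\"older norm of order $r>j-1$. A difference formula that is exact for polynomials of degree less than $r$ has fixed coefficients $\tau_i$ with
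\[
\lambda^{j-1}\partial_u^{j-1}G(u,z)=\sum_{0\le i<r}\tau_i\,G(u+i\lambda,z)+\Or(\lambda^r),
\]
uniformly in $(u,z)$. Hence $\lambda^j\|Q_j\xi_j\|\lesssim\lambda N^{-a}+\lambda^{r+1}=o(\lambda^K)$. Inserting \eqref{eq:powers} into \eqref{eq:taylor} now proves \eqref{eq:goal}.
\end{proof}

We can now verify the claim in Section \ref{sec:comparison}. Let $a>s$ and $r>1$. The calculation for \eqref{eq:rho2} is valid in both models. If $Q_2\ne0$, take $v_1=0$ and a smooth $v_2>0$ with $Q_2v_2\ne0$. Then $\|\Op(\phidag+\rho)\|\asymp\lambda^2$ and $\|T\rho\|=o(\lambda^2)$, which contradicts \eqref{eq:tcc}. In the independence model choose $v\ne0$ with $\Ex[v(X)]=0$. Since $T$ is injective, the first component of $Tv$ is nonzero. It has compact support in $u$, so its $u$-derivative is nonzero. Thus $Q_2\ne0$.

\subsection{Concentration inequalities}

We use Talagrand's inequality in the following form, see \cite{Bousquet02}. Let $\xi$ be a random element of a separable Hilbert space with $\|\xi\|\le B$ and $\Ex\langle\zeta,\xi\rangle^2\le\sigma^2$ for all unit vectors $\zeta$. Then the average of $n'$ independent copies satisfies, with probability at least $1-e^{-t}$,
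\begin{equation}\label{eq:talagrand}
\|\widehat\Ex\xi-\Ex\xi\|\le C\Big(\sqrt{\Ex\|\xi\|^2/n'}+\sigma\sqrt{t/n'}+Bt/n'\Big),
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem:noise}
Let $\varphi\in B_1$ and $0<b\le1/K$ be fixed. Suppose the block has size $n'$ with $n'b\ge J^2$. Then, with probability at least $1-(K+1)e^{-J}$,
\[
\|\widehat M_{\varphi,b}(W)-\Pi_JM_{\varphi,b}(W)\|\lesssim(1+\|W\|_b)\sqrt{J/n'}\qquad\text{for all }W\in(H^1)^K .
\]
\end{lemma}

\begin{proof}
Equip $H^1$ with the squared norm $\|v\|^2+b^2\|v'\|^2$. Evaluation at $x$ is represented by an element $\kappa_x$ of squared norm $\sum_{l\in\Z}(1+4\pi^2b^2l^2)^{-1}\lesssim1/b$. Put
\[
\xi_0:=g_J(\varphi(X)-Y,Z),\qquad D_i:=g_J(\varphi(X)+ib-Y,Z)-\xi_0,\qquad\xi_i:=D_i\otimes\kappa_X
\]
for $1\le i\le K$. Here $\xi_i$ is the Hilbert-Schmidt operator $v\mapsto v(X)D_i$ from $H^1$ to $\Y$. By \eqref{eq:unbiased}, the left hand side of the claim is at most
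\[
\|\widehat\Ex\xi_0-\Ex\xi_0\|+\|W\|_b\sum_{i=1}^K\|\widehat\Ex\xi_i-\Ex\xi_i\|_{HS}.
\]

We have $\|\xi_0\|^2\lesssim J$ and $\|D_i\|^2\lesssim J$. Moreover $\Ex\|D_i\|^2\lesssim Jb$. In the quantile model this holds because $D_i\ne0$ has probability at most $Lib$. In the independence model the two indicators differ only for $u$ in an interval of length $ib$. Thus every $\xi_i$ is bounded by a multiple of $\sqrt{J/b}$ and has second moment $\Or(J)$.

A unit vector in the Hilbert-Schmidt space is a function $\zeta:\T\to\Y$ with $\int\|\zeta(x)\|^2dx\le1$, and $\langle\zeta,\xi_i\rangle=\langle\zeta(X),D_i\rangle$. In the quantile model
\[
|\langle\zeta(x),g_J(t,z)\rangle|\le|(\Pi_J\zeta(x))(z)|.
\]
In the independence model, for $\zeta=(\zeta_1,\zeta_2)$ and bounded $t$,
\[
|\langle\zeta(x),g_J(t,z)\rangle|\lesssim\big\|\big((\Pi_J-\Pi_1)\zeta_1(x)\big)(\cdot,z)\big\|_{L^2(I)}+|\zeta_2(x)|.
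\]
Since $f_{XZ}$ is bounded, $\sigma\lesssim1$ for each $\xi_i$. Constant $\zeta$ gives the same bound for $\xi_0$. Now apply \eqref{eq:talagrand} with $t=J$ and use $n'b\ge J^2$.
\end{proof}

\subsection{Error analysis}

In this section and the next, $K=\lceil a/s\rceil$. Since $a>(K-1)s$, Lemma \ref{lem:interp} gives
\begin{equation}\label{eq:L2K}
\|\varphi-\phidag\|_{L^{2K}}\lesssim\|\varphi-\phidag\|_{H^{-a}}^\vartheta\qquad\text{for }\varphi\in B_1 .
\end{equation}

\subsubsection{The starting value}

\begin{lemma}\label{lem:start}
Let Assumptions \ref{ass:smooth}--\ref{ass:link} hold. With probability $1-\Or(ne^{-J})$,
\[
\|\phihat_0-\phidag\|_{L^{2K}}\lesssim(\log n)^{-\vartheta/2}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal N$ has at most $(2\log n+3)^{2\sqrt{\log n}}=\Or(n)$ elements. Apply Lemma \ref{lem:noise} with $W=0$ and $b=1/K$ to each of them. With the stated probability, $\|\Ophat(\varphi)-\Pi_J\Op(\varphi)\|\lesssim\sqrt{J/n}$ for all $\varphi\in\mathcal N$.

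Deleting the high levels of $\phidag$ and rounding the other coefficients towards zero gives an element of $\mathcal N$ at $L^2$ distance $\Or((\log n)^{-1/2})$ from $\phidag$. Since $\Op$ is Lipschitz, the choice of $\phihat_0$ and Assumption \ref{ass:sieve} give $\|\Op(\phihat_0)\|\lesssim(\log n)^{-1/2}$. The claim follows from \eqref{eq:curv} and \eqref{eq:L2K}.
\end{proof}

\subsubsection{One step of the iteration}

Now assume the conditions of Theorem \ref{theo:upper}. Then $K-1<a/s<r$, and $K\le2$ in the quantile model. So Proposition \ref{prop:lift} applies. Since $a/s$ is not an integer, we also have $a/s<K$. Hence the exponent $p$ from \eqref{eq:p} satisfies
\begin{equation}\label{eq:superlinear}
p\vartheta>1 .
\end{equation}

\begin{lemma}\label{lem:step}
There is a choice of $\Gamma\ge2$ with the following property. Let $\varphi\in B_1$, $1/n\le b\le1/K$ and $\|\varphi-\phidag\|_{L^{2K}}\le b$. Put
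\[
\eta:=\sup_{W\in\calW_b}\|\widehat M_{\varphi,b}(W)-\Pi_JM_{\varphi,b}(W)\|.
\]
Then the result $\varphi^+$ of one step of \eqref{eq:iteration} satisfies
\[
\|\varphi^+-\phidag\|_{H^{-a}}\lesssim b^p+bJ^{-a}+J^{-s-a}+\eta+n^{-1}.
\]
\end{lemma}

\begin{proof}
Write $h=\varphi-\phidag$ and $M=M_{\varphi,b}$, and let
\[
v_j(W):=\sum_{i=0}^KW_i\,(h+ib)^j,\qquad1\le j\le K .
\]

\paragraph{Nonlinearity error.} Expand the kernel around $\phidag(x)$. Since $\sum_{i=0}^KW_i=1$ and $\Op(\phidag)=0$,
\[
M(W)-\sum_{j=1}^KQ_jv_j(W)=\int\Big(R(h,x)+\sum_{i=1}^KW_i\big[R(h+ib,x)-R(h,x)\big]\Big)dx .
\]
By \eqref{eq:remainder}, the norm of the integrand is at most a multiple of $|h|^p+b(|h|+b)^{p-1}\sum_{i\ge1}|W_i|$. We have $p\le2K$ and $2p-2\le2K$. So for $\|W\|_b\lesssim1$ the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:enl}
\Big\|M(W)-\sum_{j=1}^KQ_jv_j(W)\Big\|\lesssim b^p .
\end{equation}

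\paragraph{Projection error.} We also have
\[
M(W)=\Op(\varphi)+\sum_{i=1}^K\int_0^{ib}\Op'[\varphi+t]W_i\,dt,
\]
and $\varphi+t\in B_2$ for $0\le t\le Kb$. Hence $M$ is Lipschitz on $(L^2)^K$ with constant $\Or(b)$. For $\|W\|_b\lesssim1$, Assumption \ref{ass:sieve} gives
\begin{equation}\label{eq:eproj}
\|(\mathrm{Id}-\Pi_J)M(W)\|\lesssim J^{-s-a}+bJ^{-a}.
\end{equation}

\paragraph{A feasible point with small residual.} Let $\ell_0,\ldots,\ell_K$ be the Lagrange polynomials for the nodes $0,\ldots,K$, and put $W_i^*:=\ell_i(-h/b)$. For $0\le j\le K$ we have the identity $\sum_i\ell_i(t)(h+ib)^j=(h+tb)^j$. So the $W_i^*$ sum to one, and $v_j(W^*)=0$ for all $j\ge1$. For $K=2$ they satisfy \eqref{eq:variance} with equality.

The polynomials $\ell_i$ have degree $K$, while $\|h/b\|_{L^{2K}}\le1$ and $\|h'\|_{L^\infty}\lesssim1$. Therefore $\|W^*\|_b\le\Gamma_0$ for a constant $\Gamma_0\ge1$ that depends only on $s$ and $K$. We set $\Gamma:=2\Gamma_0$.

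Let $\widetilde W$ be the piecewise linear interpolant of $W^*$ at the knots. Then
\[
\|\widetilde W'\|\le\|W^{*\prime}\|,\qquad\|\widetilde W-W^*\|\le\|W^{*\prime}\|/n\le\Gamma_0/(nb).
\]
Interpolation preserves the convex constraint \eqref{eq:variance}. Thus $\widetilde W\in\calW_b$. By \eqref{eq:enl} and the Lipschitz bound, $\|M(\widetilde W)\|\lesssim b^p+n^{-1}$.

\paragraph{Conclusion.} By the choice of $\widehat W$,
\[
\|\Pi_JM(\widehat W)\|\le\|\Pi_JM(\widetilde W)\|+2\eta+n^{-1}.
\]
Together with \eqref{eq:enl} and \eqref{eq:eproj}, this bounds $\|\sum_jQ_jv_j(\widehat W)\|$ by the right hand side of the claim. In the quantile model with $K=2$, constraint \eqref{eq:variance} gives
\[
v_2(\widehat W)=v_1(\widehat W)^2+b^2\big[\widehat W_1+4\widehat W_2-(\widehat W_1+2\widehat W_2)^2\big]\ge0 .
\]
So in all cases Proposition \ref{prop:lift} gives the same bound for the $H^{-a}$ norm of
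\[
v_1(\widehat W)=\varphi+b\sum_{i=1}^Ki\,\widehat W_i-\phidag .
\]
Since $\phidag\in B_1$, the map $\Clip$ does not increase the error of any coefficient that it keeps. The deleted levels contribute $\Or(n^{-s-a})$.
\end{proof}

\subsection{Convergence rates in polynomial time}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $n$ be large. We show by induction that, with high probability,
\begin{equation}\label{eq:induction}
\|\phihat_j-\phidag\|_{L^{2K}}\le b_j\qquad\text{for }0\le j\le j_* .
\end{equation}
The case $j=0$ follows from Lemma \ref{lem:start}, because $b_0=(\log n)^{-\vartheta/4}$.

Let $j<j_*$ and assume \eqref{eq:induction} for $j$. Then $b_j>\Gamma'J^{-s}\ge J^{-s}$. Also $2^{j_*-j}=b_j/b_{j_*}\le2b_jJ^s$, so $n_jb_j\gtrsim nJ^{-s}$. Since $n\asymp J^{2s+2a+1}$, we obtain $n_jb_j\ge J^2$ and
\[
J/n_j\lesssim b_jJ^{-s-2a}\le b_j^2J^{-2a}.
\]
The estimate $\phihat_j$ is independent of block $j$. By Lemma \ref{lem:noise}, the quantity $\eta$ in Lemma \ref{lem:step} is $\Or(b_jJ^{-a})$, except on an event of probability $\Or(e^{-J})$. The terms $J^{-s-a}$ and $n^{-1}$ are also $\Or(b_jJ^{-a})$. Lemma \ref{lem:step} and \eqref{eq:L2K} now give
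\[
\|\phihat_{j+1}-\phidag\|_{L^{2K}}\le C\big(b_j^p+b_jJ^{-a}\big)^\vartheta
\le Cb_j\big(b_0^{p\vartheta-1}+(b_jJ^s)^{\vartheta-1}\big),
\]
where $C$ does not depend on $\Gamma'$. Choose $\Gamma'$ with $C(\Gamma')^{\vartheta-1}\le1/4$. By \eqref{eq:superlinear}, $Cb_0^{p\vartheta-1}\le1/4$ for large $n$. Then the right hand side is at most $b_j/2=b_{j+1}$.

There are $j_*=\Or(\log n)$ steps, so \eqref{eq:induction} fails with probability $\Or(ne^{-J})$. The estimator always lies in $B_1$. Hence, uniformly over the class,
\[
\Ex\big[\|\phihat-\phidag\|^2\big]\le b_{j_*}^2+\Or(ne^{-J})=\Or(J^{-2s}).
\]

It remains to bound the running time. The starting value needs $\Or(n)$ evaluations of $\Ophat$. Each later step minimizes the norm of an affine function of $Kn$ unknowns under at most $n+1$ convex quadratic constraints. The feasible set lies in a ball of radius $n^{\Or(1)}$. It contains a ball of radius $n^{-\Or(1)}$ around the constant weights $1/(K+1)$. The objective has Lipschitz constant $n^{\Or(1)}$. So the ellipsoid method finds a feasible point within $1/n$ of the minimum in polynomial time \citep{GLS88}.

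The inputs to these programs are only needed to accuracy $n^{-C'}$ with a large constant $C'$, since additional errors of order $1/n$ do not affect Lemmas \ref{lem:start} and \ref{lem:step}. The only discontinuous inputs are the indicators in the quantile model. They involve $\Or(n^2)$ comparisons of a response with a function that is independent of that observation. As $f$ is bounded, all comparisons are decided correctly with probability $1-\Or(n^{2-C'})$. Finally, periodized Meyer wavelets of level $j$ are explicit trigonometric polynomials of degree $\Or(2^j)$. So $\Clip$ and the output are computable to the same accuracy in polynomial time.
\end{proof}

\subsection{The computational lower bound}\label{app:hard}

In this section constants depend only on $s,a,r,q$, and not on $L$. For $\theta\in\R^m$ we write $|\theta|_m:=(m^{-1}\sum_i\theta_i^2)^{1/2}$.

\subsubsection{Stable binary systems}

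The following statement is Hypothesis 1 of \cite{FKS19}. It was proved by \cite{Paradise21}, with uniqueness of the solution coming from the reduction of \cite{VV86}.

\begin{theorem}[\cite{Paradise21}]\label{theo:pcp}
There are constants $B,Q,c>0$ and a randomized polynomial time map from Boolean formulas to formulas in conjunctive normal form with the following properties. Each clause of the output has at most $Q$ literals, and each variable occurs in at most $B$ clauses. An unsatisfiable input gives an unsatisfiable output. For a satisfiable input, the following holds with at least inverse polynomial probability: the output has exactly one satisfying assignment, and every assignment that differs from it in a fraction $\tau$ of the variables violates at least a fraction $c\tau$ of the clauses.
\end{theorem}

Fix a constant $C_0$. A \emph{system} is a pair $A\in\Z^{m\times m}$, $\beta\in\Z^m$ such that all $|\beta_i|$ and all absolute row and column sums of $A$ are at most $C_0$. In particular $|A\theta|_m\le C_0|\theta|_m$. We call it \emph{stable} if it has a solution $\theta^*\in\{0,1\}^m$ of $A\theta^*=\beta$ with
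\begin{equation}\label{eq:stable}
|\theta-\theta^*|_m\le C_0|A\theta-\beta|_m\qquad\text{for all }\theta\in\{0,1\}^m .
\end{equation}

\begin{lemma}\label{lem:systems}
For a suitable absolute constant $C_0$ there is a randomized polynomial time map from formulas to systems with the following properties. An unsatisfiable formula gives a system without a binary solution. A satisfiable formula gives a stable system with at least inverse polynomial probability.
\end{lemma}

\begin{proof}
Apply Theorem \ref{theo:pcp}. For each clause introduce new bits $\sigma_0,\ldots,\sigma_{Q-1}$ and the linear equation
\[
\text{number of true literals}=1+\textstyle\sum_j2^j\sigma_j .
\]
It has exactly one solution $\sigma$ if the clause is satisfied, and none otherwise. Add zero rows to make the matrix square. The right hand sides and the row and column sums are bounded by a constant.

Suppose the formula has the last property in Theorem \ref{theo:pcp}, and let $\theta^*$ be the resulting binary solution. Let a binary $\theta$ violate $V$ equations and differ from $\theta^*$ in $d$ of the original variables. By uniqueness every variable occurs in a clause, so there are at most $Q$ times as many variables as clauses. Hence $V\ge cd/Q$. The new bits of a clause can differ from those in $\theta^*$ only if the clause contains a changed variable or its equation is violated. Therefore
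\[
m|\theta-\theta^*|_m^2\le d+Q(Bd+V)\lesssim V\le m|A\theta-\beta|_m^2 .\qedhere
\]
\end{proof}

\subsubsection{Building blocks}\label{app:blocks}

Fix an integer $k_0>s+a+r+1$. The following four functions are chosen compactly supported, piecewise polynomial with rational data, and $k_0$ times continuously differentiable.
\begin{itemize}
\item $\omega$ equals $1$ on $[1/3,2/3]$ and is the $k_0$-th derivative of a function supported in $(0,1)$. To obtain it, multiply $x^{k_0}/k_0!$ by a cutoff and differentiate.
\item $\omega_0$ is a probability density supported in $[1/3,2/3]$.
\item $\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.
\item $f_0$ is a probability density with $\int_{-\infty}^0f_0=q$ that equals a constant $\gamma>0$ on $[-2c_\infty,2c_\infty]$.
\end{itemize}
Let $N$ be a multiple of $m$. With $I_i=[(i-1)/m,i/m)$ and $\{\cdot\}$ the fractional part, define
\[
w_i(x):=\ind_{I_i}(x)\,\omega(\{Nx\}),\qquad\nu_i(x):=m\ind_{I_i}(x)\,\omega_0(\{Nx\}),\qquad w_\theta:=\sum_{i=1}^m\theta_iw_i .
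\]
Then $\int w_i=0$ and $\|w_i\|^2\asymp1/m$. Each $\nu_i$ is a probability density, and $w_\theta=\theta_i$ on its support. Differentiating or integrating $k_0$ times and interpolating gives
\begin{equation}\label{eq:wnorms}
\|w_\theta\|_{H^t}\lesssim N^t|\theta|_m\quad(|t|\le k_0),\qquad\|w_\theta\|_{C^s}\lesssim N^s\max_i|\theta_i| .
\end{equation}
For $t\ge0$ the first bound also holds for $m^{-1}\sum_i\theta_i\nu_i$. By duality,
\begin{equation}\label{eq:dual}
\big|(m\langle v,w_i\rangle)_i\big|_m+\big|(\langle v,\nu_i\rangle)_i\big|_m\lesssim N^a\|v\|_{H^{-a}} .
\end{equation}
Put
\[
\delta:=c_1N^{-s},\qquad\varepsilon:=\delta N^{-a},
\]
with $c_1>0$ so small that $\delta w_\theta\in B_1$ for all $\theta\in\{0,1\}^m$. For $v\in L^2$ define
\[
\theta_i(v):=\frac{\langle v,w_i\rangle}{\delta\|w_i\|^2},\qquad v^\perp:=v-\delta w_{\theta(v)} .
\]
Thus $v^\perp$ is the part of $v$ orthogonal to all $w_i$, and $\int v^\perp=\int v$. By \eqref{eq:wnorms} and \eqref{eq:dual},
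\begin{equation}\label{eq:theta}
\varepsilon|\theta(v)|_m+\|v^\perp\|_{H^{-a}}\lesssim\|v\|_{H^{-a}} .
\end{equation}
For $\varphi\in B_2$, integration by parts gives $m|\langle\Delta_j\varphi,w_i\rangle|\lesssim2^{-js}\min\{1,(2^j/N)^{k_0}\}$. The sum of these bounds over $j$ is $\Or(N^{-s})$. So there is a constant $C_1\ge1$ with
\begin{equation}\label{eq:bounded}
\max_i|\theta_i(\varphi)|\le C_1,\qquad\|\varphi^\perp\|_{C^s}\lesssim1\qquad\text{for }\varphi\in B_2 .
\end{equation}
Finally, let
\[
\Lambda v:=c_2\sum_{l\ge2}l^{-a}\langle v,e_l\rangle\,e_{4l}.
\]
Since $a>1$, we can choose $c_2>0$ such that the integral kernel $\Lambda(x,z)$ is bounded by $1/4$. We have $\Lambda1=0$ and
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\Big|\int v\Big|+\|\Lambda v\|\asymp\|v\|_{H^{-a}},\qquad\|\Lambda v\|_{L^\infty}\lesssim\|v\|_{H^{1-a}},\\
\|(\mathrm{Id}-\Pi_J)\Lambda v\|\lesssim\min\big\{J^{-a}\|v\|,\ J^{-s-a}\|v\|_{C^s}\big\}.
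\end{gathered}
\end{equation}

\subsubsection{The density associated with a system}

Let $p:=1+\min(r,2)$ and assume $a>(p-1)s$, as in Theorem \ref{theo:hard}. Fix an integer $D$ with $D(a-(p-1)s)\ge s+a+1$. For a system $(A,\beta)$ of size $m$ take $N:=m^D$. Then
\begin{equation}\label{eq:slack}
\varepsilon\delta^{-p}\asymp N^{-(a-(p-1)s)}\le m^{-s-a-1}.
\end{equation}
Let $\pi_1(t):=t^2(1-t)$ and $\pi_2(t):=t(1-t)^2$. For $j=1,2$ put
\[
\Xi_j(y):=\pi_j(y/\delta)\,\chi(y/\varsigma),\qquad
\varsigma:=\begin{cases}1&\text{if }r\ge2,\\(C_1+1)\delta&\text{if }r<2.\end{cases}
\]
For large $m$ these functions have three properties. They agree with $\pi_j(y/\delta)$ for $|y|\le(C_1+1)\delta$. They satisfy $|\Xi_j(y)|\lesssim1+|y/\delta|^p$. Their H\"older norm of order $r+1$ is $\Or(\delta^{-p})$. Define
\begin{align*}
E(y,x,z):=\frac{\varepsilon}{\sqrt m}\sum_{i=1}^m\bigg[&\nu_i(x)\sum_{j=1}^2\Xi_j(y)\,e_{4i+j}(z)\\
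&+\chi(y/c_\infty)\Big(y\sum_{l=1}^m\frac{A_{il}\,w_l(x)}{\delta\|w_l\|^2}-\beta_i\Big)e_{4i+3}(z)\bigg].
\end{align*}
Let $\Lambda^\perp(x,z)$ be the integral kernel of $v\mapsto\Lambda v^\perp$, and set
\begin{equation}\label{eq:density}
f(y,x,z):=f_0(y)\big(1+\Lambda^\perp(x,z)\big)+\partial_yE(y,x,z).
\end{equation}
This definition does not use a solution of the system.

\begin{lemma}\label{lem:embedding}
There are constants $m_0$ and $L_0$ with the following properties. For every system with $m\ge m_0$, the function \eqref{eq:density} is a probability density under which $Z$ is uniform. If the system is stable and $L\ge L_0$, then $f\in\calP_q$ with $\phidag=\delta w_{\theta^*}$.
\end{lemma}

\begin{proof}
\emph{The density.} The function $E$ vanishes for $|y|\ge2c_\infty$. At each $x$, at most one $\nu_i$ and at most one $w_l$ are nonzero. So by \eqref{eq:slack}, the H\"older norm of order $r+1$ of $E(\cdot,x,z)$ is
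\begin{equation}\label{eq:Esmall}
\Or(\sqrt m\,\varepsilon\delta^{-p})=\Or(m^{-s-a}).
\end{equation}
Next,
\[
\Lambda(x,z)-\Lambda^\perp(x,z)=\sum_iw_i(x)(\Lambda w_i)(z)/\|w_i\|^2 .
\]
By \eqref{eq:wnorms} and \eqref{eq:Lambda} this is $\Or(mN^{1-a})$. It tends to zero by \eqref{eq:slack}, because $(p-1)s>1$. Hence $f\ge0$ for large $m$. Since $\int\Lambda^\perp(x,z)\,dx=\Lambda1=0$, we get $\iint f\,dy\,dx=1$ for all $z$. The conditions on $f$ in Assumption \ref{ass:smooth} hold for large $L$.

\medskip\noindent\emph{The operator.} For $|y|\le c_\infty$ the distribution function of $f_0$ equals $q+\gamma y$. So for $\varphi\in B_2$,
\begin{equation}\label{eq:hardop}
\Op(\varphi)=\gamma\int\varphi^\perp+\gamma\Lambda\varphi^\perp+\frac{\varepsilon}{\sqrt m}\sum_{i=1}^m\sum_{j=1}^3S_{ji}(\varphi)\,e_{4i+j},
\end{equation}
where the vectors $S_1,S_2,S_3\in\R^m$ are given by
\[
S_{ji}(\varphi):=\langle\Xi_j(\varphi),\nu_i\rangle\quad(j=1,2),\qquad S_3(\varphi):=A\theta(\varphi)-\beta .
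\]
All terms vanish at $\phidag=\delta w_{\theta^*}\in B_1$, because $\pi_1$ and $\pi_2$ vanish at $0$ and $1$. This completes Assumption \ref{ass:smooth}.

\medskip\noindent\emph{Assumption \ref{ass:sieve}.} For the first two terms in \eqref{eq:hardop} it follows from \eqref{eq:bounded} and \eqref{eq:Lambda}. The last term and its derivative take values in the span of $e_1,\ldots,e_{4m+3}$. So they matter only for $J<4m+3$. For such $J$, \eqref{eq:Esmall} bounds their norms by $\Or(m^{-s-a})=\Or(J^{-s-a})$.

\medskip\noindent\emph{The link condition \eqref{eq:link}.} For $j=1,2$, the derivative of $S_{ji}$ at $\phidag$ in direction $v$ is $\delta^{-1}\pi_j'(\theta_i^*)\langle v,\nu_i\rangle$. With \eqref{eq:dual} and \eqref{eq:theta} we obtain
\[
\|Tv\|\lesssim\|v^\perp\|_{H^{-a}}+N^{-a}\big|(\langle v,\nu_i\rangle)_i\big|_m+\varepsilon|\theta(v)|_m\lesssim\|v\|_{H^{-a}} .
\]

\medskip\noindent\emph{The curvature condition \eqref{eq:curv}.} Let $\varphi\in B_2$. Write $\theta=\theta(\varphi)$, $S_j=S_j(\varphi)$ and $\tau:=\|\varphi^\perp\|_{H^{-a}}/\varepsilon$. The terms in \eqref{eq:hardop} are orthogonal, so
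\[
\|\Op(\varphi)\|\asymp\varepsilon\Sigma,\qquad\Sigma:=\tau+|S_1|_m+|S_2|_m+|S_3|_m .
\]
Define $\sigma_i:=\ind\{\theta_i>1/2\}$. We first show that $|\theta-\sigma|_m\lesssim\Sigma$.

Apply \eqref{eq:split} to $\varphi^\perp$, splitting at a large constant multiple of $N$. This gives $\varphi^\perp/\delta=\rho+\rho_1$ with
\[
\|\rho_1\|_{L^\infty}\le1/8,\qquad\|\rho\|_{L^{2p}}^p\lesssim\delta^{-p}\varepsilon\tau N^{a-(p-1)s}\lesssim\tau .
\]
On the support of $\nu_i$, the function $t:=\varphi/\delta$ equals $\theta_i+\rho+\rho_1$.

Suppose $\sigma_i=0$. At points of this support where $|\rho|\le1/8$, we have $|t|\le C_1+1$ and $t\le3/4$. There
\[
t-\Xi_1(\varphi)-\Xi_2(\varphi)=t^2\le4t^2(1-t)=4\,\Xi_1(\varphi).
\]
At points where $|\rho|>1/8$, each of $|t|$, $|\Xi_1(\varphi)|$ and $|\Xi_2(\varphi)|$ is at most a constant times $|\rho|^p$. So on the whole support of $\nu_i$,
\[
|t-\Xi_1(\varphi)-\Xi_2(\varphi)|\le4\,\Xi_1(\varphi)+C|\rho|^p .
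\]
If $\sigma_i=1$, the same argument applies with $1-t$ in place of $t$ and with $\Xi_1$ and $\Xi_2$ exchanged. In both cases, integrating against $\nu_i$ gives
\[
|\langle t,\nu_i\rangle-\sigma_i|\le5|S_{1i}|+5|S_{2i}|+C\langle|\rho|^p,\nu_i\rangle .
\]
By Jensen's inequality and $m^{-1}\sum_i\nu_i\lesssim1$,
\[
\big|(\langle|\rho|^p,\nu_i\rangle)_i\big|_m^2\le m^{-1}\sum_i\langle|\rho|^{2p},\nu_i\rangle\lesssim\tau^2 .
\]
Moreover $\langle t,\nu_i\rangle-\theta_i=\langle\varphi^\perp,\nu_i\rangle/\delta$, and by \eqref{eq:dual} this vector has $|\cdot|_m$ norm $\Or(\tau)$. Together these bounds prove $|\theta-\sigma|_m\lesssim\Sigma$.

Since $\sigma$ is binary, stability \eqref{eq:stable} gives
\[
|\sigma-\theta^*|_m\le C_0|A\sigma-\beta|_m\le C_0\big(|S_3|_m+C_0|\theta-\sigma|_m\big)\lesssim\Sigma .
\]
Finally, by \eqref{eq:wnorms},
\[
\|\varphi-\phidag\|_{H^{-a}}\le\|\varphi^\perp\|_{H^{-a}}+\delta\|w_{\theta-\theta^*}\|_{H^{-a}}
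\lesssim\varepsilon\big(\tau+|\theta-\theta^*|_m\big)\lesssim\|\Op(\varphi)\| .\qedhere
\]
\end{proof}

\subsubsection{The reduction}

\begin{proof}[Proof of Theorem \ref{theo:hard}]
Let $\bar\varphi$ be a polynomial time estimator. We use it to decide satisfiability. Given a formula, compute a system by Lemma \ref{lem:systems}. If $m<m_0$, solve it by enumeration. Otherwise form the density \eqref{eq:density}, with all constants in its definition chosen rational.

This density can be simulated efficiently. It has bounded support. It is H\"older continuous in $(y,x,z)$ with a fixed positive exponent and constant $m^{\Or(1)}$, because $a>1$. By truncating the series for $\Lambda$, it can be evaluated to accuracy $\xi$ in time polynomial in $m$ and $1/\xi$. So in time polynomial in $m$ and $n$ we can compute a histogram density, with dyadic cells and dyadic cell probabilities, within total variation distance $1/(4n)$ of $f$. We draw $n$ observations from it, generating their digits when $\bar\varphi$ asks for them. The law of this sample is within total variation distance $1/4$ of the law of a sample from $f$.

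Run $\bar\varphi$, compute each $\theta_i(\bar\varphi)$ to accuracy $1/8$, and round to the nearest integer. Accept if the result is a binary solution of $A\theta=\beta$. An unsatisfiable formula is never accepted.

Suppose the system is stable. Then $f\in\calP_q$ by Lemma \ref{lem:embedding}, and
\[
\max_i|\theta_i(\bar\varphi)-\theta_i^*|^2\le\frac{\|\bar\varphi-\phidag\|^2}{\delta^2\|w_1\|^2}\lesssim m^{2Ds+1}\|\bar\varphi-\phidag\|^2 .
\]
Choose $n$ such that $\mathrm{MISE}(\bar\varphi,\calP_q)\le c\,m^{-2Ds-1}$ with a small constant $c$. By Markov's inequality, rounding returns $\theta^*$ with probability at least $3/4$ under $f$. So it returns $\theta^*$ with probability at least $1/2$ in the simulation. After polynomially many repetitions of the whole procedure, a satisfiable formula is accepted with probability at least $1/2$.

If the MISE is $\Or(n^{-\kappa})$, we can take $n=m^{\Or(1)}$. Then satisfiability is in RP, which proves the first part. If the MISE is $\Or((\log n)^{-\kappa})$, we can take $\log n=\Or(m^{(2Ds+1)/\kappa})$. The size $m$ is polynomial in the length $l$ of the formula. For large $\kappa$ the total time is therefore $\exp(\Or(l^\eta))$, which proves the second part.
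\end{proof}

\subsection{Convergence rates without computational constraints}

\begin{proof}[Proof of Theorem \ref{theo:minimax}]
\emph{Upper bound.} Let $V:=\sup_{\varphi\in B_1}\|\Ophat(\varphi)-\Pi_J\Op(\varphi)\|$. The ball $B_1$ has a $\xi^2$-net in the supremum norm whose cardinality has logarithm $\Or(\xi^{-2/s})$. Since $f$ is bounded, this net yields brackets of $L^2(\Prob)$ size $\Or(\xi)$ for the bounded class
\[
\big\{\ind\{Y\le u+\varphi(X)\}\,e_l(Z):\varphi\in B_1\big\},
\]
uniformly in $u$ and $l$. The same holds after subtracting $qe_l(Z)$, and for the class $\{\varphi(X)-Y:\varphi\in B_1\}$. The bracketing entropy integral is finite because $s>1$. By \citet[Theorems 2.14.2 and 2.14.5]{VW96}, the supremum of $|\widehat\Ex-\Ex|$ over each class has second moment $\Or(1/n)$. Sum over $l\le J$ and, in the independence model, integrate over $u\in I$. This gives $\Ex V^2\lesssim J/n\lesssim J^{-2s-2a}$.

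By definition, $\|\Pi_J\Op(\widetilde\varphi)\|\le2V+1/n$. Assumption \ref{ass:sieve} and \eqref{eq:curv} give $\Ex\|\widetilde\varphi-\phidag\|_{H^{-a}}^2\lesssim J^{-2s-2a}$. Lemma \ref{lem:interp} with $p=1$ and Jensen's inequality then give $\Ex\|\widetilde\varphi-\phidag\|^2\lesssim J^{-2s}$.

\medskip\noindent\emph{Lower bound.} We use the objects of Section \ref{app:blocks} with $m=N$. For $\theta\in\{0,1\}^N$ put
\[
f^\theta(y,x,z):=f_0(y)\big(1+\Lambda(x,z)\big)-\gamma\delta\,(\Lambda w_\theta)(z)\,\partial_y\big[\chi(y/c_\infty)\big].
\]
Since $\|\Lambda w_\theta\|_{L^\infty}\lesssim1$, for large $N$ this is a density with $f^\theta\ge\gamma/2$ on $\{|y|\le2c_\infty\}$. On $B_2$ its quantile operator is
\[
\Op(\varphi)=\gamma\int(\varphi-\delta w_\theta)+\gamma\Lambda(\varphi-\delta w_\theta).
\]
By \eqref{eq:Lambda}, $f^\theta\in\calP_q$ with $\phidag=\delta w_\theta$ if $L$ is sufficiently large.

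If $\theta$ and $\theta'$ differ only in coordinate $i$, the $\chi^2$ divergence between $f^\theta$ and $f^{\theta'}$ is at most a constant times
\[
\delta^2\|w_i\|_{H^{-a}}^2\lesssim N^{-2s-2a-1}.
\]
For $N=J$ the $\chi^2$ divergence between the corresponding $n$-fold product measures is thus bounded. Assouad's lemma \citep[Theorem 2.12]{Tsy09} bounds the minimax risk from below by a constant times $N\delta^2\|w_1\|^2\asymp J^{-2s}$.
\end{proof}

\end{document}
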